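# Expected Shortfall Panel Regression for Any Tail Level and Panel Shape: The Minimax Rate and a Berry–Esseen Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected shortfall (ES) averages the outcomes below a quantile, so at tail level $\tau$ it depends on only a fraction $\tau$ of a sample. Hou, Kong, Wang and Wu recently introduced ES regression for panels with $N$ units, $T$ periods and latent factors. Their Gaussian approximation treats $\tau$ as fixed and has error of order $\log(NT)/\sqrt T+\sqrt{\log(NT)/N}$. We show that, when units are independent given the regressors and factors, inference on a unit's slopes is governed by the single number $n=T\tau\min(1,N\tau)$. We construct an estimator with error of order $n^{-1/2}$ and prove that this rate is minimax. Uniformly consistent estimation is therefore possible exactly when $T\tau\to\infty$ and $NT\tau^2\to\infty$. Under a nondegeneracy condition the estimator is asymptotically normal throughout this range. If the errors are also serially independent, its studentized version is within $Cn^{-1/2}$ of the normal law in Kolmogorov distance. For fixed $\tau$ this bound is $C/\sqrt T$, whether $N$ is bounded or arbitrarily large.

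## 1 Introduction

Risk managers need to know how large losses are once they pass a threshold. Expected shortfall measures this and, unlike Value-at-Risk, is coherent (Acerbi and Tasche, 2002). It is normally reported at small tail levels, where few observations are relevant.

Regression methods for ES rest on its joint elicitability with the quantile (Fissler and Ziegel, 2016; Dimitriadis and Bayer, 2019). Barendse (2020) proposed a two-step method that regresses an orthogonalized response on the covariates. He, Tan and Zhou (2023) gave its finite-sample theory, including Berry–Esseen bounds.

Panels add latent common factors. Bai (2009) treats them for conditional means, and Ando and Bai (2020) and Chen, Dolado and Gonzalo (2021) do so for quantiles. Hou et al. (2026a) introduced the corresponding ES model and estimated it by least squares with interactive effects. Their Theorems 3.1 and 3.3 state $\sqrt T$-consistency when $T/N\to\rho>0$ and asymptotic normality. Their Theorem 3.5 states a Gaussian approximation, with $p$ regressors and the true variance, whose error is of order

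$$
\frac{p+\log(NT)}{\sqrt T}+\sqrt{\frac{\log(NT)}{N}}. \tag{1.1}
$$

Hou et al. (2026b) develop the analysis further. They bound the estimation error by terms of order $\sqrt{(p+1)/T}$, $(p+\log N)/T$ and $N^{-1/2}+T^{-1/2}$, and give a Gaussian approximation whose error depends on $N$, $T$ and $p$. For mean regression with fixed $N$, Kaddoura (2026) obtains asymptotic normality by using one group of units as a proxy for the factors and another as an instrument.

These results leave open how far into the tail a panel supports inference. In the application of Hou et al. (2026a), $N\approx250$ and $\tau$ is as small as $0.01$, so an average date has only two or three tail observations. We show that the relevant sample size is

$$
n=T\tau\kappa,\qquad \kappa=\min(1,N\tau).
$$

Up to constants, $n$ is the expected number of dates on which the unit of interest and at least one other unit are both in their tails. Our contributions are as follows.

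- **The minimax rate.** A new estimator has error $O_p(n^{-1/2})$ with no restriction on $N/T$, and no estimator has a better rate (Theorems 3.1 and 3.4). For fixed $\tau$, this removes both $N^{-1/2}$ and $(\log N)/T$ from the existing error bound.
- **Normality throughout the estimable range.** Under a nondegeneracy condition, the estimator is asymptotically normal whenever $n\to\infty$ (Theorem 3.2). This includes $N\tau\to0$, where most dates have no tail observation. If $N\tau\to\infty$, it is equivalent to the oracle that knows the factors and the quantiles.
- **A feasible Berry–Esseen bound.** Theorem 3.3 replaces (1.1) by $Cn^{-1/2}$, for a statistic with an estimated standard error and under four tail moments.

Our assumptions and those of Hou et al. are not nested. We need no stationarity or mixing of regressors and factors, no Lipschitz density, and no assumed central limit theorem for the scores. On the other hand, we take the regressors and factors to be bounded, strictly exogenous and of fixed, known dimension. Given them, we require the units to be independent; Theorem 3.4(ii) shows that the rate is in general unattainable under weak cross-sectional correlation of unknown form. Theorems 3.1 and 3.2 allow serially dependent errors, while Theorem 3.3 does not.

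Several ingredients come from earlier work.

- Instrumenting one noisy measurement of a factor by another goes back at least to Madansky (1964) and underlies Kaddoura (2026).
- Our pilot weights use the Hadamard-square system of Hartley, Rao and Kiefer (1969); see also Cattaneo, Jansson and Newey (2018) and Chao, Swanson and Woutersen (2023).
- Controlling a sparse matrix in the cut norm follows Guédon and Vershynin (2016).
- Our treatment of a quadratic remainder is in the spirit of Chen and Shao (2007) and Pinelis and Molzon (2016).

The threshold $\tau\asymp(NT)^{-1/2}$ parallels the sampling threshold for unbalanced incomplete matrices in Cai et al. (2021).

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. The proofs are in the supplement.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $P_G$ for the projection onto the columns of $G$, and $M_G=I-P_G$. For arrays with $T$ rows, $\langle U,V\rangle=U^\top V/T$ and $|U|_2=\|U\|/\sqrt T$. For an array $b$ indexed by $m$ units, $\|b\|_m=\|b\|/\sqrt m$. The entrywise product is $\circ$. Positive constants $c,C$ may change between lines. They depend only on the dimensions of the regressors and factors and on $K$, $c_0$ and $\varrho(\cdot)$ below, never on $N$, $T$ or $\tau$.

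## 2 Model Setup and Methodologies

Let $\tau\in(0,1/2]$ and $X_{jt}=(d_t^\top,x_{jt}^\top)^\top$. The vector $d_t$ holds the constant and any other regressors shared by all units, and $x_{jt}\in\mathbb R^p$ is unit-specific. We condition on all regressors and on the latent factors $f_t\in\mathbb R^r$, and treat them as nonrandom. The model of Hou et al. (2026a) is then

$$
Q_\tau(Y_{jt})=X_{jt}^\top\alpha_j^0,\qquad
\mathrm{ES}_\tau(Y_{jt})=d_t^\top\gamma_j^0+x_{jt}^\top\beta_j^0+\lambda_j^{0\top}f_t, \tag{2.1}
$$

for $j\le N$ and $t\le T$. Stacking over dates gives $X_j$, $D$, $x_j$ and $F$.

The coefficients $\gamma_j^0$ are not identified, because adding $Ld_t$ to $f_t$ is offset by subtracting $L^\top\lambda_j^0$ from $\gamma_j^0$. Our target is therefore the slope $\beta_i^0$ of a given unit $i$. Replacing $x_j$ and $F$ by their residuals on $D$ leaves the slopes unchanged, so we assume $D^\top x_j=0$ and $D^\top F=0$.

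### 2.1 Three-Stage Estimation of the ES Slopes

Split the units other than $i$ into fixed groups $A$ and $B$, each of size at least $N/4$. When one group is under discussion, $m$ denotes its size, $\Lambda^0$ its $m\times r$ loading matrix, and $x\cdot b$ the $T\times m$ matrix with columns $x_jb_j$. The constant $K$ and the sets $\mathcal A_j$ are specified in Section 3.

**Stage 1: Quantile regression.** Let $\widehat\alpha_j$ minimize $\sum_t\rho_\tau(Y_{jt}-X_{jt}^\top\alpha)$ over $\mathcal A_j$, where $\rho_\tau(u)=u(\tau-1\{u<0\})$. Following Barendse (2020), put

$$
Z_{jt}(\alpha)=X_{jt}^\top\alpha+\tau^{-1}\min(Y_{jt}-X_{jt}^\top\alpha,0),\qquad z_j=M_DZ_j(\widehat\alpha_j).
$$

The error $\varepsilon_{jt}=Z_{jt}(\alpha_j^0)-\mathrm{ES}_\tau(Y_{jt})$ has mean zero and variance of order $1/\tau$. Let $U(\beta)$ be the matrix with columns $z_j-x_j\beta_j$.

**Stage 2: Reweighted pilot.** For an $m\times r$ matrix $\Lambda$, define

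$$
\omega=(M_\Lambda\circ M_\Lambda)^{-1}\mathbf 1,\qquad W(\Lambda)=M_\Lambda\operatorname{diag}(\omega)M_\Lambda.
$$

In each group separately, let $(\widetilde\beta,\widetilde\Lambda)$ be a global minimizer of

$$
\frac1{mT}\operatorname{Tr}\{U(\beta)W(\Lambda)U(\beta)^\top\} \tag{2.2}
$$

subject to $\|\beta_j\|\le K$, $\|\lambda_j\|\le K^{3/2}$ and $\Lambda^\top\Lambda=mI_r$. Least squares would use $M_\Lambda$ in place of $W(\Lambda)$. The error variances would then add to the criterion a term of order $1/(N\tau)$ that depends on $\Lambda$. The diagonal of $W(\Lambda)$ is identically one, which removes this dependence.

**Stage 3: Instrumented refinement.** Group $B$ supplies the instrument $h=U(\widetilde\beta)\widetilde\Lambda/|B|$. Put $R_j=(x_j,h)$. In group $A$, for a matrix $V$ with columns $V_j$, define

$$
\mathcal R(V)=(\langle R_j,V_j\rangle)_{j\in A},\qquad
\mathcal J_{\Lambda,G}(b,\mu)=\mathcal R\{(x\cdot b)M_\Lambda+G\mu^\top\}.
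$$

Here $G$ is $T\times r$ and $\mu$ is $m\times r$, so $\mathcal J_{\Lambda,G}$ is a square matrix acting on $(b_j,\mu_j)_{j\in A}$. With $\Lambda^\dagger=\Lambda(\Lambda^\top\Lambda)^{-1}$, one update is

$$
\widehat F=U(\beta)\Lambda^\dagger,\qquad
(\beta^+,\Lambda^+)=(\beta,\Lambda)+\mathcal J_{\Lambda,\widehat F}^{-1}\,\mathcal R\{U(\beta)M_\Lambda\}. \tag{2.3}
$$

**Algorithm 1.**

1. Compute $z_j$ for every unit.
2. Minimize (2.2) in each group and form $h$ from group $B$.
3. Starting from the pilot of group $A$, apply (2.3) $\lceil\log_2T\rceil+1$ times. Call the result $(\widehat\beta,\widehat\Lambda)$ and set $\widehat F=U(\widehat\beta)\widehat\Lambda^\dagger$.
4. Return $(\widehat\beta_i^\top,\widehat\lambda_i^\top)^\top=\langle R_i,(x_i,\widehat F)\rangle^{-1}\langle R_i,z_i\rangle$.

Any quantity left undefined by a singular matrix or a zero denominator is set to zero.

### 2.2 Estimating the Standard Error

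Fix a unit vector $a\in\mathbb R^p$. Given $(\Lambda,G,\ell)$ with $\ell\in\mathbb R^r$, define, for $j\in A$,

$$
\begin{gathered}
w_i=R_i\langle(x_i,G),R_i\rangle^{-1}\binom a0,\qquad \chi=m\Lambda^\dagger\ell,\qquad g_j=\binom{\chi_j\langle x_j,w_i\rangle}{0},\\
y=\mathcal J_{\Lambda,G}^{-\top}g,\qquad w_j=-\chi_jw_i+\sum_{k\in A}(M_\Lambda)_{jk}R_ky_k.
\end{gathered} \tag{2.4}
$$

From now on $w_j$ denotes the value at $(\Lambda^0,F,\lambda_i^0)$, and $\widehat w_j$ the value at $(\widehat\Lambda,\widehat F,\widehat\lambda_i)$. Let $\pi_i=1$ and $\pi_j=1/m$ for $j\in A$. Sums weighted by $\pi_j$ run over $A\cup\{i\}$. The leading term of the estimation error and its conditional variance are

$$
\mathcal L=\sum_j\pi_j\langle w_j,\varepsilon_j\rangle,\qquad \sigma^2=\operatorname{Var}(\mathcal L\mid\text{responses in }B).
$$

We estimate $\sigma^2$ by

$$
\widehat\sigma^2=\frac1{T^2}\sum_{t=1}^T\Big\{\sum_j\pi_j\widehat w_{jt}(z_{jt}-x_{jt}^\top\widehat\beta_j)\Big\}^2.
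$$

## 3 Theoretical Results

We first give the rate and a linear expansion, then the limit law, and finally the finite-sample approximation and the lower bounds. Throughout, $K\ge1$ is a known constant and $N\ge36K^3$. All distributions and parameters may change with $(N,T,\tau)$.

### 3.1 Limiting Theory

**Assumption 3.1 (Design).** The vectors $X_{jt}$, $f_t$, $\lambda_j^0$ and $\beta_j^0$ have norm at most $K$. For every $j$, $\langle(X_j,F),(X_j,F)\rangle\succeq I/K$. In each group, $\Lambda^{0\top}\Lambda^0/m\succeq I/K$.

The regressors may be correlated with the factors and with one another.

**Assumption 3.2 (Lower tail).** The set $\mathcal A_j$ is compact and contains $\alpha_j^0$. There is $s_0\in[1/K,K]$ such that $|X_{jt}^\top(\alpha-\alpha_j^0)|\le s_0$ on $\mathcal A_j$. The error $u_{jt}=Y_{jt}-X_{jt}^\top\alpha_j^0$ has a density that is at most $K\tau$ on $[-s_0,s_0]$ and at least $\tau/K$ on $[-1/K,1/K]$. Also, $\mathbb E(u_{jt}^4\mid u_{jt}\le0)\le K$.

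For fixed $\tau$ these are the usual density and compactness conditions. As $\tau\to0$, they say that responses are measured in units of the tail scale. If $N\le(T\tau)^k$ for a fixed $k$, Stage 1 can be left unconstrained (Remark A.1).

**Assumption 3.3 (Dependence).**

(i) The response series of different units are independent.

(ii) Let $\mathbf Y_t=(Y_{1t},\dots,Y_{Nt})$. For any two sets of dates at distance at least $k$, the maximal correlation between the corresponding collections of $\mathbf Y_t$ is at most $\varrho(k)$, where $\varrho(k)\to0$.

(iii) $\operatorname{Cov}(\varepsilon_j)\succeq I_T/(K\tau)$ for every $j$.

Part (ii) is $\rho^*$-mixing with no rate. Under serial independence, part (iii) follows from Assumption 3.2 with a larger constant.

**Assumption 3.4 (Identification).** There is $c_0>0$ such that, in each group,

$$
\frac1{mT}\|x\cdot b+\Theta-F\Lambda^{0\top}\|^2\ge c_0\|b\|_m^2
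$$

whenever $\max_j\|b_j\|\le2K$ and $\operatorname{rank}\Theta\le r$.

This says that a change of slopes cannot be absorbed by the factor structure. By Lemma D.1, it follows from Assumption 3.5(ii) of Hou et al. (2026a) restricted to directions orthogonal to $D$. Such a restriction is needed because $\gamma_j^0$ is not identified.

**Theorem 3.1.** *Under Assumptions 3.1–3.4, there is an event $\mathcal G$ with $P(\mathcal G^c)\le Cn^{-1/2}$ such that*

$$
\mathbb E\big[\|\widehat\beta_i-\beta_i^0\|^2\,1_{\mathcal G}\big]\le\frac Cn,\qquad
\mathbb E\big[|a^\top(\widehat\beta_i-\beta_i^0)-\mathcal L|\,1_{\mathcal G}\big]\le\frac Cn.
$$

When $n\to\infty$, the error is thus $O_p\{(T\tau)^{-1/2}+(NT\tau^2)^{-1/2}\}$. The first term is the oracle error and the second is the cost of not observing the factors. For fixed $\tau$ the remainder is $O_p(1/T)$, with no term in $1/N$. The condition $\sqrt T/N\to0$, familiar from factor-augmented regression (Bai and Ng, 2006), is not needed.

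### 3.2 Asymptotic Normality

To standardize the estimator we need its variance to be of exact order $1/n$.

**Assumption 3.5 (Nondegeneracy).** $\kappa+\|\langle F,x_i\rangle\langle x_i,x_i\rangle^{-1}a\|\ge1/K$.

This holds automatically when $N\tau\ge1/K$, and so for fixed $\tau$. When $N\tau\to0$, it requires the chosen combination of regressors to be correlated with the factors. That is the situation in which omitting the factors can cause bias.

**Theorem 3.2.** *Let Assumptions 3.1–3.5 hold and let $n\to\infty$.*

*(i) We have $c/n\le\sigma^2\le C/n$ with probability tending to one, and*

$$
a^\top(\widehat\beta_i-\beta_i^0)/\sigma\stackrel d\longrightarrow\mathcal N(0,1).
$$

*(ii) If also $N\tau\to\infty$, then*

$$
\widehat\beta_i-\beta_i^0=(x_i^\top M_Fx_i)^{-1}x_i^\top M_F\varepsilon_i+o_p\{(T\tau)^{-1/2}\}.
$$

The leading term in (ii) is the error of the infeasible regression of $Z_i(\alpha_i^0)$ on $(X_i,F)$.

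### 3.3 Non-Asymptotic Theory

Our main result bounds the error of the normal approximation for a statistic that can be computed from the data.

**Theorem 3.3.** *Let Assumptions 3.1–3.5 hold and let $\mathbf Y_1,\dots,\mathbf Y_T$ be independent. Then*

$$
\sup_{z\in\mathbb R}\left|P\left(\frac{a^\top(\widehat\beta_i-\beta_i^0)}{\widehat\sigma}\le z\right)-\Phi(z)\right|\le\frac{C}{\sqrt{T\tau\min(1,N\tau)}}.
$$

Independence is conditional on the regressors and factors, which may be arbitrarily persistent. For fixed $\tau$, the bound has the classical order for a sample mean. The next theorem shows that $n$ cannot be replaced by a larger effective sample size.

**Theorem 3.4.** *Take $p=r=1$ and $d_t=1$. Let $K$ be sufficiently large and then $c_0$ sufficiently small. There are absolute constants $c>0$ and $T_0$ such that the following hold for $T\ge T_0$, with infima over all estimators.*

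*(i) If $\mathcal P$ is the class of models satisfying the hypotheses of Theorem 3.3, then*

$$
\inf_{\check\beta}\sup_{\mathcal P}P\big\{|\check\beta-\beta_i^0|\ge c\min(1,n^{-1/2})\big\}\ge\tfrac14.
$$

*(ii) Let $\mathcal P'$ be defined in the same way, with Assumption 3.3(i) replaced by $\max_{j,t}\sum_k|\operatorname{Corr}(\varepsilon_{jt},\varepsilon_{kt})|\le K$. Then*

$$
\inf_{\check\beta}\sup_{\mathcal P'}P\big\{|\check\beta-\beta_i^0|\ge c\min(1,(N\tau)^{-1})\big\}\ge\tfrac14.
$$

For $T\tau\to\infty$, part (i) and the preceding theorems give the following picture.

| Regime | Minimax rate | Inference |
|---|---|---|
| $N\tau\to\infty$ | $(T\tau)^{-1/2}$ | normal, equivalent to the oracle |
| $N\tau\asymp1$ | $(T\tau)^{-1/2}$ | normal, at the oracle rate |
| $N\tau\to0$, $NT\tau^2\to\infty$ | $(NT\tau^2)^{-1/2}$ | normal, necessarily slower than the oracle |
| $NT\tau^2=O(1)$ | constant | no uniformly consistent estimator |

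The bound in part (ii) does not improve with $T$. Under weak correlation of unknown form and fixed $\tau$, it rules out uniform $\sqrt T$-consistency when $T/N^2\to\infty$. Kaddoura (2026, Proposition 2.1) has a related non-identification result for means with fixed $N$.

## 4 Conclusion

In the ES factor model, the information about a unit's slopes is measured by the number of dates on which that unit is in the tail together with another unit. This number sets the minimax rate and bounds the accuracy of Gaussian inference, whatever the shape of the panel.

Three questions remain open here: a Berry–Esseen bound with serially dependent errors, the limit law when Assumption 3.5 fails, and the choice of $r$ when $N\tau\to0$. Like least squares with interactive effects, criterion (2.2) is nonconvex, and we have not studied its computation.

# Supplementary Materials

Sections A–D prove Theorems 3.1–3.4. Each proof is followed by its lemmas. In Sections A–C we assume that $n$ exceeds a large constant, since otherwise Theorems 3.1 and 3.3 are trivial. Note that $n\le T\tau$ and $n\le T\kappa$. The symbol $O(\cdot)$ denotes a deterministic bound with constant $C$. A subscript $B$ on $P$, $\mathbb E$ or $\operatorname{Var}$ means conditioning on the responses of group $B$.

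Put

$$
\delta_j=\widehat\alpha_j-\alpha_j^0,\qquad e_j=\varepsilon_j+Z_j(\widehat\alpha_j)-Z_j(\alpha_j^0),\qquad \nu_{jt}=1+|\varepsilon_{jt}|+\tau^{-1}1\{u_{jt}\le s_0\}.
$$

Since $\tau\varepsilon_{jt}$ is the centred version of $\min(u_{jt},0)$, Assumption 3.2 gives $\mathbb E\nu_{jt}^k\le C\tau^{1-k}$ for $k=1,2,4$. Within a group, let $E$ have columns $M_De_j$, and write $P^0=P_{\Lambda^0}$, $M^0=M_{\Lambda^0}$ and $b=\beta-\beta^0$. Then

$$
U(\beta)=F\Lambda^{0\top}+E-x\cdot b. \tag{S.1}
$$

A *norm statistic* is a continuous seminorm of $\sum_tg_t(\mathbf Y_t)$, where the $g_t(\mathbf Y_t)$ are centred, square integrable and $\ell_2$-valued. Sums, maxima and root mean squares of finitely many norm statistics are again norm statistics.

We use two published results. Both apply to centred real variables $g_t=g_t(\mathbf Y_t)$ under Assumption 3.3(ii).

**(R)** (Utev and Peligrad, 2003.) For $k\ge2$,
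$$\mathbb E\Big|\sum_tg_t\Big|^k\le C_k\Big\{\sum_t\mathbb E|g_t|^k+\Big(\sum_t\mathbb Eg_t^2\Big)^{k/2}\Big\}.$$

**(P)** (Peligrad, 1996.) Suppose a triangular array has $\operatorname{Var}(\sum_tg_t)=1$ and $\sum_t\mathbb Eg_t^2\le C$, and satisfies Lindeberg's condition. Then $\sum_tg_t$ converges in law to $\mathcal N(0,1)$.

## A Proof of Theorem 3.1

Take $V_j$ and $S_A$ from Lemma A.1, $\Xi_A$ from Lemma A.3, and the event $\mathcal B$ from Lemma A.4. The estimator and the weights $w_j,\widehat w_j$ are unchanged if $h$ is multiplied on the right by a nonsingular matrix. On $\mathcal B$ we therefore normalize $h$ as in Lemma A.4. Define

$$
S=S_A+\Big\{\frac1m\sum_{j\in A}V_j(h)^2\Big\}^{1/2}+V_i(X_i,F,h),\qquad S_+=S+T^{-1}.
$$

Given group $B$, $S$ is a norm statistic, and on $\mathcal B$

$$
\mathbb E_BS^2\le C(1+|h|_2^2)/(T\tau)\le C/n. \tag{A.1}
$$

Let $\mathcal G=\mathcal B\cap\{\Xi_A+S\le\eta_0\}$, with $\eta_0$ a small constant. Markov's inequality gives $P(\mathcal G^c)\le Cn^{-1/2}$. The remaining bounds are deterministic on $\mathcal G$. There, $\|\langle R_k,(x_l,F)\rangle\|\le C$ for all $k,l$, and Lemma A.1 gives

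$$
\|\langle R_i,e_i\rangle\|+\|(\langle R_j,e_j\rangle)_{j\in A}\|_m+\max_k\|(\langle R_k,e_j\rangle)_{j\in A}\|_m\le CS. \tag{A.2}
$$

*Step 1: one update.* Let $\epsilon=\|b\|_m+\|P_\Lambda-P^0\|$ be small. Replacing $\Lambda$ by $\Lambda Q$, with $Q$ nonsingular, replaces $(\widehat F,\beta^+,\Lambda^+)$ by $(\widehat FQ^{-\top},\beta^+,\Lambda^+Q)$. It does not affect $\widehat\beta_i$ or $\widehat w_j$. We may thus take $\Lambda=P_\Lambda\Lambda^0$. Then $\Lambda^{0\top}\Lambda^\dagger=I$, so

$$
\|\Lambda-\Lambda^0\|_m+\sqrt m\,\|\Lambda^\dagger-\Lambda^{0\dagger}\|\le C\epsilon,\qquad \widehat F-F=(E-x\cdot b)\Lambda^\dagger. \tag{A.3}
$$

The $j$th block of $\mathcal J_{\Lambda,G}(b,\mu)$ is

$$
\langle R_j,x_j\rangle b_j+\langle R_j,G\rangle\mu_j-\sum_k(P_\Lambda)_{jk}\langle R_j,x_k\rangle b_k. \tag{A.4}
$$

Write $\mathcal J=\mathcal J_{\Lambda^0,F}$. By (A.2)–(A.4) and the Cauchy–Schwarz inequality,

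$$
\max_k\|\langle R_k,\widehat F-F\rangle\|+\|\mathcal J_{\Lambda,\widehat F}-\mathcal J\|_{\rm op}\le C(S+\epsilon). \tag{A.5}
$$

Lemma A.5 now gives $\|\mathcal J_{\Lambda,\widehat F}^{-1}\|_{\rm op}\le C$. Substituting (S.1) into (2.3) and using $M_\Lambda\Lambda^0=\Lambda^0-\Lambda$, we obtain the identity

$$
\mathcal J_{\Lambda,\widehat F}(b^+,\Lambda^+-\Lambda^0)=\mathcal R\{EM_\Lambda+(\widehat F-F)(\Lambda-\Lambda^0)^\top\}.
$$

By (A.2), $\|\mathcal R(E)\|_m\le CS$, and $\|\mathcal R(EL)\|_m\le CS\|L\|$ for every $m\times m$ matrix $L$. Apply this with $L=P^0$ and $L=P_\Lambda-P^0$. In the norm $\|\cdot\|_m$,

$$
(b^+,\Lambda^+-\Lambda^0)=\mathcal J^{-1}\mathcal R(EM^0)+O\{(S+\epsilon)^2\}. \tag{A.6}
$$

In particular, the new error satisfies $\epsilon^+\le C_1(S+\epsilon^2)$.

*Step 2: iteration.* By Lemma A.3 the pilot has $\epsilon^2\le C\eta_0$. For $\eta_0$ small, induction shows that all iterates stay in the range of Step 1 and satisfy $\epsilon^+\le C_1S+\epsilon/2$. After $l$ updates, $\epsilon\le2C_1S+2^{-l}$. The last two iterates therefore have $\epsilon\le CS_+$, and the final slopes satisfy (A.6) with remainder $O(S_+^2)$.

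*Step 3: the target unit.* By (A.3), applied to the final iterate,

$$
\binom{\widehat\beta_i-\beta_i^0}{\widehat\lambda_i-\lambda_i^0}
=\langle R_i,(x_i,\widehat F)\rangle^{-1}\big\langle R_i,\ e_i-(E-x\cdot b)\widehat\Lambda^\dagger\lambda_i^0\big\rangle=O(S_+). \tag{A.7}
$$

Replace $\widehat F$ by $F$, $\widehat\Lambda^\dagger$ by $\Lambda^{0\dagger}$, and $b$ by its leading term in (A.6). Each replacement costs $O(S_+^2)$. In the notation of (2.4),

$$
\begin{aligned}
a^\top(\widehat\beta_i-\beta_i^0)&=\langle w_i,e_i\rangle-\frac1m\sum_{j\in A}\chi_j\langle w_i,e_j\rangle+\frac1m g^\top\mathcal J^{-1}\mathcal R(EM^0)+O(S_+^2)\\
&=\sum_j\pi_j\langle w_j,e_j\rangle+O(S_+^2).
\end{aligned}
$$

*Step 4: the quantile error.* Put $\overline V_j=V_j(R_j)+V_j(R_i)+m^{-1}\sum_{k\in A}V_j(R_k)$. Lemmas A.1 and A.5 give $|\langle w_j,\varepsilon_j\rangle|\le C\overline V_j$ and $|\langle w_j,e_j-\varepsilon_j\rangle|\le C\|\delta_j\|\overline V_j$. Moreover, $\sum_j\pi_j(\|\delta_j\|^2+\overline V_j^2)\le CS^2$. Hence

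$$
|\mathcal L|\le CS,\qquad |a^\top(\widehat\beta_i-\beta_i^0)-\mathcal L|\le CS_+^2. \tag{A.8}
$$

The theorem follows from (A.1), (A.7) and (A.8). ∎

**Lemma A.1.** *For each unit $j$ and nonrandom $q\in\mathbb R^T$ there is a norm statistic $V_j(q)$, depending only on the responses of unit $j$, with the following properties. For a matrix argument, $V_j$ is summed over the columns.*

*(i) $\|\delta_j\|\le C\min\{1,V_j(\mathbf 1)\}$ and $|e_{jt}-\varepsilon_{jt}|\le C\|\delta_j\|\nu_{jt}$.*

*(ii) $|\langle q,\varepsilon_j\rangle|\le V_j(q)$ and $|\langle q,e_j-\varepsilon_j\rangle|\le C\|\delta_j\|V_j(q)$.*

*(iii) $\mathbb EV_j(q)^2\le C|q|_2^2/(T\tau)$.*

*(iv) For $J\in\{A,B\}$, $\mathbb ES_J^2\le C/(T\tau)$, where*

$$
S_J=\Big\{\frac1m\sum_{j\in J}V_j(X_j,F)^2\Big\}^{1/2}+\max_{k\le N}\Big\{\frac1m\sum_{j\in J}V_j(X_k,F)^2\Big\}^{1/2}.
$$

*Proof.* Drop the index $j$ and let $\psi_t=\tau-1\{u_t\le0\}$. Knight's (1998) identity states that

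$$
\rho_\tau(u_t-v)-\rho_\tau(u_t)=-v\psi_t+k_t(v),\qquad k_t(v)=\int_0^v(1\{u_t\le s\}-1\{u_t\le0\})\,ds.
$$

Here $0\le k_t(v)\le|v|1\{|u_t|\le|v|\}$. Since $Z_t(\alpha)=Y_t-\rho_\tau(Y_t-X_t^\top\alpha)/\tau$,

$$
e_t-\varepsilon_t=\tau^{-1}\{X_t^\top\delta\,\psi_t-k_t(X_t^\top\delta)\}. \tag{A.9}
$$

This proves the second part of (i). Assumptions 3.1 and 3.2 give $\|\delta\|\le C$.

Let $c_1=(2K)^{-1/2}$. For a unit vector $\theta$, at least $T/(2K^3)$ dates satisfy $|X_t^\top\theta|\ge c_1$. Let $\theta$ range over a fixed finite $c_1/(2K)$-net of the unit sphere, and let $s$ range over $\{2^{-l}s_0:l\ge0\}$. Write $\mathbb G(g)=(T\tau)^{-1}\sum_t(g_t-\mathbb Eg_t)$, and define

$$
\begin{aligned}
I_t^{\theta,s}&=1\{|X_t^\top\theta|\ge c_1,\ 0<\operatorname{sign}(X_t^\top\theta)u_t\le s\},\\
V^0&=\|\mathbb G(X\psi)\|+\Big\{\sum_{\theta,s}\mathbb G(I^{\theta,s})^2\Big\}^{1/2},\\
V(q)&=|\langle q,\varepsilon\rangle|+|q|_2V^0+\|\mathbb G(qX\psi)\|+\Big\{\sum_s\mathbb G(|q|1\{|u|\le s\})^2\Big\}^{1/2}.
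\end{aligned}
$$

Suppose $\delta\ne0$. Choose the net point $\theta$ nearest to $\delta/\|\delta\|$ and the largest $s\le c_1\|\delta\|/4$, so that $s\asymp\|\delta\|$. When $|X_t^\top\theta|\ge c_1$, the number $X_t^\top\delta$ has the sign of $X_t^\top\theta$ and modulus at least $2s$. Thus $k_t(X_t^\top\delta)\ge sI_t^{\theta,s}$. The density lower bound and the optimality of $\widehat\alpha$ give

$$
s(cs-V^0)\le(T\tau)^{-1}\sum_tk_t(X_t^\top\delta)\le\|\delta\|V^0.
$$

Hence $\|\delta\|\le CV^0$, which completes (i).

For (ii), take instead the smallest $s\ge\max_t|X_t^\top\delta|$, so that $s\le2K\|\delta\|$. Then

$$
(T\tau)^{-1}\sum_t|q_t|k_t(X_t^\top\delta)\le s\big\{2Ks|q|_2+|\mathbb G(|q|1\{|u|\le s\})|\big\}\le C\|\delta\|V(q).
$$

Together with (A.9), this gives (ii).

For (iii), apply (R) with $k=2$. We have $\mathbb E\varepsilon_t^2\le C/\tau$ and $\mathbb E\psi_t^2\le\tau$. Each indicator at scale $s$ has mean at most $C\tau s$, and the scales are summable.

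For (iv), let $q$ have bounded entries. By (R) with $k=4$, each term $\mathbb G$ at scale $s$ has squared $L^4$ norm at most $C\{s/(T\tau)+s^{1/2}/(T\tau)^{3/2}\}$. The terms without a scale obey the same bound with $s=1$. Minkowski's inequality gives $\mathbb EV(q)^4\le C/(T\tau)^2$. By independence across units, each of the $N$ averages under the maximum in $S_J$ has mean at most $C/(T\tau)$ and variance at most $C/\{m(T\tau)^2\}$. Their maximum therefore has mean at most $C(1+\sqrt{N/m})/(T\tau)$, and $N\le4m$. ∎

**Remark A.1.** The same use of (R) gives $\mathbb E(V^0)^{2k+2}\le C_k(T\tau)^{-k-1}$. Take $\mathcal A_j$ to be the ball of radius $s_0/K$ about $\alpha_j^0$, and suppose $N\le(T\tau)^k$. With probability at least $1-C_k/(T\tau)$, all constrained minimizers of all units are interior. By convexity they are then exactly the unconstrained minimizers.

**Lemma A.2.** *Let $\zeta_1,\dots,\zeta_m$ be independent random vectors in $\mathbb R^T$ with $\mathbb E\langle q,\zeta_j\rangle^2\le v|q|_2^2$ for all $q$. Then*

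$$
\Gamma=\frac1{m^2}\sup_{s,s'\in[-1,1]^m}\Big|\sum_{j\ne k}s_js_k'\langle\zeta_j,\zeta_k\rangle\Big|
\quad\text{satisfies}\quad \mathbb E\Gamma\le Cv(1+\sqrt{T/m}).
$$

*Proof.* Summing over an orthonormal basis gives $\mathbb E|\zeta_j|_2^2\le Tv$, so $\mathbb E\Gamma<\infty$. For $I\subset\{1,\dots,m\}$ put $q_s=\sum_{j\in I}s_j\zeta_j$. An ordered pair $j\ne k$ has $j\in I$ and $k\notin I$ for a quarter of all $I$. Hence $m^2\Gamma$ is at most four times the average over $I$ of $\sup_s\sum_{k\notin I}|\langle q_s,\zeta_k\rangle|$.

Condition on $(\zeta_j)_{j\in I}$ and let $\varsigma_k$ be independent random signs. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) yield

$$
\mathbb E\sup_s\sum_{k\notin I}|\langle q_s,\zeta_k\rangle|\le m\sqrt v\,\mathbb E\sup_s|q_s|_2+C\sum_{j\in I}\mathbb E\Big|\Big\langle\zeta_j,\sum_{k\notin I}\varsigma_k\zeta_k\Big\rangle\Big|.
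$$

Each expectation in the last sum is at most $v\sqrt{mT}$. Also, $\sup_s|q_s|_2^2\le\sum_j|\zeta_j|_2^2+m^2\Gamma$. Therefore $\mathbb E\Gamma\le Cv\sqrt{T/m}+C\sqrt{v\,\mathbb E\Gamma}$, which implies the claim. ∎

**Lemma A.3.** *In group $J$, let $\Gamma_J$ be the variable of Lemma A.2 for $\zeta_j=M_De_j$, and put $\Xi_J=\Gamma_J+S_J$. Then*

$$
\mathbb E\Xi_J\le Cn^{-1/2},\qquad \|\widetilde\beta-\beta^0\|_m^2+\|P_{\widetilde\Lambda}-P^0\|^2\le C\Xi_J.
$$

*Proof.* By Lemma A.1, Lemma A.2 applies with $v=C/(T\tau)$. This gives the first claim.

For feasible $\Lambda$, write $P=P_\Lambda$. Then $|P_{jk}|\le K^3/m\le1/9$. We have $M_\Lambda\circ M_\Lambda=I-2\operatorname{diag}(P_{jj})+P\circ P$ and $\sum_kP_{jk}^2=P_{jj}$. This matrix thus differs from $I$ by at most $1/3$ in the maximum row-sum norm. Hence $\omega$ exists and $\omega_j\in[1/2,3/2]$. It follows that $W\succeq M_\Lambda/2$ and $W_{jj}=1$. For $j\ne k$,

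$$
W_{jk}=\frac1m\lambda_j^\top\big\{\Lambda^\top\operatorname{diag}(\omega)\Lambda/m-(\omega_j+\omega_k)I_r\big\}\lambda_k.
$$

This is a sum of at most $3r$ terms $s_js_k'/m$ with bounded $s$ and $s'$.

Let $\overline U=F\Lambda^{0\top}-x\cdot b$. By (S.1), criterion (2.2) equals

$$
\frac{\operatorname{Tr}(\overline UW\overline U^\top)}{mT}+\frac{\|E\|^2}{mT}+\frac2m\sum_{j,k}W_{jk}\langle\overline U_k,e_j\rangle+\frac1m\sum_{j\ne k}W_{jk}\langle M_De_j,M_De_k\rangle.
$$

Uniformly over the feasible set, the third term is $O(S_J)$ and the fourth is $O(\Gamma_J)$. The second does not depend on the parameters. The first vanishes at the feasible point $(\beta^0,\Lambda^0(\Lambda^{0\top}\Lambda^0/m)^{-1/2})$. At the minimizer, therefore, $\|\overline UM_{\widetilde\Lambda}\|^2\le CmT\,\Xi_J$.

Assumption 3.4 with $\Theta=\overline UP_{\widetilde\Lambda}$ gives $\|b\|_m^2\le C\Xi_J$. Consequently $\|F\Lambda^{0\top}M_{\widetilde\Lambda}\|^2\le CmT\,\Xi_J$. By Assumption 3.1, $\|P_{\widetilde\Lambda}-P^0\|^2=2\|P^0M_{\widetilde\Lambda}\|^2\le C\Xi_J$. ∎

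**Lemma A.4.** *Fix a small constant $\eta>0$. There is an event $\mathcal B$, determined by group $B$, with $P(\mathcal B^c)\le Cn^{-1/2}$. On it, $h$ can be multiplied on the right by a nonsingular matrix so that:*

*(i) $\max_k\|\langle(x_k,F),h-F\rangle\|\le\eta$;*

*(ii) $|h|_2^2\le C/\kappa$, and $\mathbb E[1_{\mathcal B}\,T^{-1}\sum_t\|h_t\|^4]\le C\kappa^{-3}$;*

*(iii) $\mathbb E[1_{\mathcal B}|h-F|_2^2]\le C\{(N\tau)^{-1}+n^{-1/2}\}$;*

*(iv) $|hv|_2\ge c\kappa^{-1/2}-C$ for every unit vector $v$.*

*Proof.* By (S.1),
$$h=FH+(E-x\cdot b)\widetilde\Lambda/m,\qquad H=\Lambda^{0\top}\widetilde\Lambda/m.$$
We first require $\Xi_B$ to be below a small constant, which fails with probability at most $Cn^{-1/2}$. By Lemma A.3 the singular values of $H$ then lie in $[c,C]$. We replace $h$ by $hH^{-1}$. The left side of (i) is at most $C(S_B+\Xi_B^{1/2})$, so (i) holds.

For (ii), let $\overline\nu_t=m^{-1}\sum_{j\in B}\nu_{jt}$. We have $|e_{jt}|\le C\nu_{jt}$, the entries of $P_D$ are $O(1/T)$, and the pilot is bounded. Hence $\|h_t\|\le C(\overline\nu_t+T^{-1}\sum_s\overline\nu_s)$. Independence across units gives $\mathbb E\overline\nu_t^2\le C/\kappa$ and $\mathbb E\overline\nu_t^4\le C/\kappa^3$. This proves the fourth-moment bound. By (R) and Chebyshev's inequality, $T^{-1}\sum_t\overline\nu_t^2\le C/\kappa$ except with probability $C/(T\kappa)$. We include this requirement in $\mathcal B$.

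For every unit vector $v$,

$$
|E\widetilde\Lambda v/m|_2^2=\frac1{m^2}\sum_{j\in B}(\widetilde\lambda_j^\top v)^2|M_De_j|_2^2+O(\Gamma_B). \tag{A.10}
$$

Since $\mathbb E|e_j|_2^2\le C/\tau$, this and Lemma A.3 prove (iii).

For (iv), Lemma A.1 gives
$$|M_De_j|_2\ge|\varepsilon_j|_2-C\|\delta_j\|\,|\nu_j|_2-CV_j(D).$$
The variables $|\varepsilon_j|_2^2$ and $|\nu_j|_2^2$ have means of exact order $1/\tau$ and variances at most $C/(T\tau^3)$. Also, $\mathbb E\{\|\delta_j\|^2+V_j(D)^2\}\le C/(T\tau)$. Hence $|M_De_j|_2^2\ge c/\tau$ except with probability $C/(T\tau)$.

By Markov's inequality, the fraction of units violating this bound is at most $1/(2K^3)$, except with probability $C/(T\tau)$. This is the last requirement in $\mathcal B$. The numbers $(\widetilde\lambda_j^\top v)^2$ average to one and are at most $K^3$, so the remaining units carry at least half their total. Thus (A.10) is at least $c/(N\tau)-C$. The other terms of $h$ are bounded, and (iv) follows. ∎

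**Lemma A.5.** *If $\eta$ is small, then on $\mathcal B$ the matrices $\mathcal J$ and $\langle R_j,(x_j,F)\rangle$ have inverses of operator norm at most $C$. In (2.4), evaluated at the truth, $|\chi_j|+\|y_j\|\le C$. Consequently, for $j\in A$,*
$$w_j=R_jy_j-\chi_jw_i-\sum_kP^0_{jk}R_ky_k,\qquad |P^0_{jk}|\le C/m,$$
*and $|w_{jt}|\le C(1+\|h_t\|)$ for all $j\in A\cup\{i\}$.*

*Proof.* Apply Assumption 3.4 to $sb$ and $\Theta=(F+sG)(\Lambda^0+s\mu)^\top$. Divide by $s^2$, let $s\to0$, and minimize over $G$ and $\mu$. This gives

$$
\|M_F(x\cdot b)M^0\|^2/(mT)\ge c_0\|b\|_m^2. \tag{A.11}
$$

Let $\mathcal J^0$ be $\mathcal J$ with $h$ replaced by $F$, and suppose $\mathcal J^0(b,\mu)=v$. The columns of $M_Fx_j$ are combinations of those of $(x_j,F)$ with bounded coefficients. Hence
$$\|\langle M_Fx_j,\{(x\cdot b)M^0\}_j\rangle\|\le C\|v_j\|.$$
Taking inner products with $b_j$ and averaging bounds the left side of (A.11) by $C\|b\|_m\|v\|_m$. Thus $\|b\|_m\le C\|v\|_m$. The equations belonging to the instrument $F$ then give $\|\mu\|_m\le C\|v\|_m$.

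By (A.4) and Lemma A.4(i), $\|\mathcal J-\mathcal J^0\|_{\rm op}\le C\eta$. This proves the claim for $\mathcal J$. The claim for $\langle R_j,(x_j,F)\rangle$ follows from Assumption 3.1 and Lemma A.4(i).

The $\chi_j$ and $g_j$ are bounded, so $\|y\|_m\le C$. By (A.4), $\mathcal J$ is the block-diagonal matrix with blocks $\langle R_j,(x_j,F)\rangle$, plus a matrix whose blocks are $O(1/m)$. The $j$th block of $\mathcal J^\top y=g$ therefore gives $\|y_j\|\le C(1+\|y\|_m)\le C$. ∎

## B Proof of Theorem 3.2

Write $\mathcal L=\sum_t\xi_t$, where $\xi_t=T^{-1}\sum_j\pi_jw_{jt}\varepsilon_{jt}$. Put $\Upsilon=T^{-4}\tau^{-3}\sum_t(1+\|h_t\|)^4$. Lemmas A.4 and A.5 and Minkowski's inequality give, with the first two bounds holding on $\mathcal B$,

$$
\sum_t\mathbb E_B\xi_t^2\le C/n,\qquad \sum_t\mathbb E_B\xi_t^4\le C\Upsilon,\qquad \mathbb E[\Upsilon1_{\mathcal B}]\le Cn^{-3}. \tag{B.1}
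$$

The event $\mathcal B\cap\{\Upsilon\le n^{-5/2}\}$ has probability tending to one. Take any sequence of realizations of group $B$ in this event. By (B.1) and Lemma B.1, the array $\xi_t/\sigma$ has a bounded sum of variances, and its fourth moments sum to $O(n^{-1/2})$. Hence (P) applies. The sequence was arbitrary, so the conditional law of $\mathcal L/\sigma$ converges to $\mathcal N(0,1)$ uniformly on the event. The remainder in Theorem 3.1 is $O_p(1/n)=o_p(\sigma)$, which proves (i).

For (ii), note that $n=T\tau$ eventually. Let $w^*=M_Fx_i\langle x_i,M_Fx_i\rangle^{-1}a$, which is the value of $w_i$ when $h=F$. On $\mathcal B$ we have $|w_i-w^*|_2\le C|h-F|_2$. By (R) and independence across units,

$$
\mathbb E_B(\mathcal L-\langle w^*,\varepsilon_i\rangle)^2\le C(|h-F|_2^2+N^{-1})/(T\tau).
$$

This is $o_p\{1/(T\tau)\}$ by Lemma A.4(iii). Now apply Theorem 3.1 to each coordinate vector $a$. ∎

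**Lemma B.1.** *Under Assumptions 3.1–3.5, $c/n\le\sigma^2\le C/n$ on $\mathcal B$.*

*Proof.* The upper bound follows from (R) and (B.1). Independence across units and Assumption 3.3(iii) give $\sigma^2\ge|w_i|_2^2/(KT\tau)$. It remains to show that $|w_i|_2\ge c\kappa^{-1/2}$.

By (2.4), $\langle x_i,w_i\rangle=a$ and $\langle F,w_i\rangle=0$. The first identity gives $|w_i|_2\ge c$, which suffices if $\kappa\ge1/(2K)$. Otherwise, write $w_i=x_iv_1+hv_2$ with $v_1,v_2$ bounded. Eliminating $v_1$ from the two identities gives

$$
\langle F,x_i\rangle\langle x_i,x_i\rangle^{-1}a=\big\{\langle F,x_i\rangle\langle x_i,x_i\rangle^{-1}\langle x_i,h\rangle-\langle F,h\rangle\big\}v_2.
$$

The matrix in braces is bounded, so Assumption 3.5 forces $\|v_2\|\ge c$. Lemma A.4(iv) then gives $|w_i|_2\ge\max(c,\,c\kappa^{-1/2}-C)\ge c'\kappa^{-1/2}$. ∎

## C Proof of Theorem 3.3

*Step 1: estimated weights.* Work on $\mathcal G$, with $\widehat\Lambda$ normalized as in Section A. By (A.3), (A.5) and (A.7), we have $\widehat w_i-w_i=R_iv$ with $\|v\|\le CS_+$. The same bounds give, in turn,
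$$\|\widehat\chi-\chi\|_m+\|\widehat g-g\|_m+\|\widehat y-y\|_m\le CS_+.$$
By the Cauchy–Schwarz inequality, the array with entries $\sum_k\|(P_{\widehat\Lambda})_{jk}\widehat y_k-P^0_{jk}y_k\|$ has $\|\cdot\|_m$ norm at most

$$
\|P_{\widehat\Lambda}-P^0\|\,\|\widehat y\|_m+\|P^0\|\,\|\widehat y-y\|_m\le CS_+.
$$

Hence $|\widehat w_{jt}-w_{jt}|\le\zeta_j(1+\|h_t\|)$ for numbers $\zeta_j$ with $\sum_j\pi_j\zeta_j^2\le CS_+^2$.

*Step 2: estimated variance.* Let $\widehat U_j=z_j-x_j\widehat\beta_j$ and $U_j^0=F\lambda_j^0+\varepsilon_j$. Put $\widehat\xi_t=T^{-1}\sum_j\pi_j\widehat w_{jt}\widehat U_{jt}$, so that $\widehat\sigma=\|\widehat\xi\|$.

Since $M^0\Lambda^0=0$ and $\Lambda^{0\top}\chi/m=\lambda_i^0$, definition (2.4) gives $\sum_j\pi_jw_j\lambda_j^{0\top}=0$. The factors thus cancel at every date, and $\xi_t=T^{-1}\sum_j\pi_jw_{jt}U^0_{jt}$.

Next, $\widehat U_j-U_j^0=(e_j-\varepsilon_j)-P_De_j-x_j(\widehat\beta_j-\beta_j^0)$. With $\theta_j=V_j(X_j)+\|\widehat\beta_j-\beta_j^0\|$, Lemma A.1 and Section A give

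$$
|\widehat U_{jt}-U_{jt}^0|\le C\theta_j\nu_{jt},\qquad |\widehat U_{jt}|\le C(\nu_{jt}+\theta_j),\qquad \sum_j\pi_j\theta_j^2\le CS_+^2.
$$

Use the decomposition $\widehat w\widehat U-wU^0=w(\widehat U-U^0)+(\widehat w-w)\widehat U$. The Cauchy–Schwarz inequality in $j$ yields

$$
\|\widehat\xi-\xi\|\le CS_+\mathcal M,\qquad \mathcal M^2=T^{-2}\sum_t(1+\|h_t\|)^2\sum_j\pi_j\nu_{jt}^2,
$$

where we used $\nu_{jt}\ge1$ and $S_+\le C$. On $\mathcal B$, $\mathbb E_B\mathcal M^2\le C/n$ and $\operatorname{Var}_B(\mathcal M^2)\le C\Upsilon$.

Put $\Delta=|\sum_t\xi_t^2-\sigma^2|/\sigma^2$. Under serial independence $\sigma^2=\sum_t\mathbb E_B\xi_t^2$. Given group $B$, $\Delta$ is therefore a norm statistic, and $\mathbb E_B\Delta^2\le Cn^2\Upsilon$ on $\mathcal B$.

Let $\mathcal G'=\mathcal G\cap\{\mathcal M^2\le C/n,\ S_++\Delta\le c\}$, with $C$ large and then $c$ small. By (A.1), (B.1) and Chebyshev's inequality, $P(\mathcal G'^c)\le Cn^{-1/2}$. On $\mathcal G'$, Lemma B.1 gives
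$$|\widehat\sigma/\sigma-1|\le CS_++\Delta\le\tfrac12.$$

*Step 3: normal approximation.* Let $\mathcal T$ be the studentized statistic. By (A.8) and Step 2, on $\mathcal G'$,

$$
|\mathcal T-\mathcal L/\sigma|\le C\sqrt n\,(S+\Delta)^2+Cn^{-1/2}=:\mathcal E.
$$

It follows that
$$|P_B(\mathcal T\le z)-P_B(\mathcal L/\sigma\le z)|\le P_B(\mathcal G'^c)+P_B(|\mathcal L/\sigma-z|\le\mathcal E).$$
On $\mathcal B$, the Cauchy–Schwarz inequality gives $\sum_t\mathbb E_B|\xi_t/\sigma|^3\le Cn\Upsilon^{1/2}$. Apply the classical Berry–Esseen theorem to $\mathcal L/\sigma$, and Lemma C.1 to the norm statistic $S+\Delta$. On $\mathcal B$ this gives

$$
\sup_z|P_B(\mathcal T\le z)-\Phi(z)|\le P_B(\mathcal G'^c)+C\big\{n\Upsilon^{1/2}+\sqrt n\,(n^{-1}+n^2\Upsilon)\big\}.
$$

Take expectations over $\mathcal B$, use (B.1), and add $P(\mathcal B^c)$. Every term is $O(n^{-1/2})$. ∎

**Lemma C.1.** *Let the $\mathbf Y_t$ be independent. Let $L=\sum_t\xi_t(\mathbf Y_t)$ have centred summands and variance one, and put $\gamma=\sum_t\mathbb E|\xi_t|^3$. For every norm statistic $S$ and all $u,v\ge0$,*

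$$
\sup_zP(|L-z|\le uS^2+v)\le C(\gamma+u\,\mathbb ES^2+v).
$$

*Proof.* We may assume $\gamma<3^{-3/2}$, so that every $\xi_t$ has variance below $1/3$. Split the dates into two sets, each carrying variance at least $1/3$. Let $L_1,L_2$ be the partial sums over these sets. Let $S_1,S_2$ be the seminorms of the corresponding partial sums in $S$. Then $S\le2\max(S_1,S_2)$, and $\mathbb ES_l^2\le\mathbb ES^2$ by Jensen's inequality.

The probability in question is at most $\sum_{l=1}^2P(|L_1+L_2-z|\le4uS_l^2+v)$. For $l=1$, condition on the first set of dates. The event then places $L_2$ in a fixed interval of length $8uS_1^2+2v$. By the Berry–Esseen theorem for $L_2$, its conditional probability is at most $C(uS_1^2+v+\gamma)$. Take expectations, and treat $l=2$ in the same way. ∎

## D Proof of Theorem 3.4

*Construction.* For $|\theta|\le3$, consider the density

$$
p_\theta(y)=\tau\{1+\theta\phi(y)\},\quad -1\le y\le\tau^{-1}-1,\qquad \phi(y)=-\tfrac16\sin(2\pi y)1\{y\le0\}.
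$$

Its $\tau$-quantile is $0$ and its ES is $-\frac12+c_*\theta$, with $c_*=1/(12\pi)$. On its support it lies between $\tau/2$ and $3\tau/2$.

For $l=0,\dots,3$, put $v_{lt}=\sqrt2\cos\{2\pi(l+1)t/T\}$. When $T>8$, these vectors and $\mathbf 1$ are orthonormal under $\langle\cdot,\cdot\rangle$. Set $x_i=v_0$, and let the regressors cycle through $v_1,v_2,v_3$ within each group. Let $\mathcal A_j$ be the ball of radius $1/2$ about the origin.

Draw $g_t$ independently and uniformly on $[-1,1]$, and fix $\delta\in[0,1]$. Given $g$, generate independent responses

$$
Y_{it}\sim p_{\delta g_t},\qquad Y_{jt}\sim p_{v_{0t}+g_t}\quad(j\ne i).
$$

This is model (2.1) with $F=M_D(v_0+g)$. For $j\ne i$ we have $\lambda_j^0=c_*$ and $\beta_j^0=0$. For the target unit, $\lambda_i^0=c_*\delta$ and $\beta_i^0=-c_*\delta$.

Assumptions 3.2 and 3.3 hold for every $g$. By the law of large numbers, Assumptions 3.1 and 3.5 hold with probability at least $0.9$ when $T\ge T_0$.

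To verify Assumption 3.4 we check (D.1) below. Let $|G|_2=1$. Two of $v_1,v_2,v_3$ have inner products $s,s'$ with $G$ such that $s^2+s'^2\le2/3$. The squared cosine between their residuals on $G$ is

$$
\frac{s^2s'^2}{(1-s^2)(1-s'^2)}\le\frac{s^2s'^2}{1/3+s^2s'^2}\le\frac14.
$$

The projections onto these two residuals therefore have a sum of operator norm at most $3/2$. Hence the two values of $\|M_{(v_l,G)}F\|^2$ sum to at least $\|M_GF\|^2/2$. Each $v_l$ is used by at least a fifth of each group, so (D.1) holds.

*Part (i).* Let $\mathbb P_\delta$ be the law of the responses after integrating out $g$. Dates are independent. At date $t$, the likelihood ratio of $\mathbb P_\delta$ to $\mathbb P_0$ is

$$
1+\delta\phi(Y_{it})\,\mathbb E(g_t\mid Y_{jt},\,j\ne i).
$$

The conditional mean vanishes unless some $Y_{jt}$ with $j\ne i$ is negative, which has probability at most $\kappa$. Under $\mathbb P_0$, $Y_{it}$ is independent of the other responses and $\mathbb E\phi(Y_{it})^2\le\tau$. Hence

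$$
\chi^2(\mathbb P_\delta,\mathbb P_0)\le(1+\delta^2\tau\kappa)^T-1\le e^{n\delta^2}-1.
$$

Take $\delta=\min(1,n^{-1/2})/4$. The total variation distance is then below $0.13$. Under one of the two mixtures, any estimator errs by at least $c_*\delta/2$ with probability at least $0.43$. Discarding the values of $g$ that violate the assumptions costs at most $0.1$. This proves (i).

*Part (ii).* We write $\mathbb P_\delta$ as a second mixture in which $\beta_i^0=0$. Given $Y_{it}$, the density of $g_t$ is $\{1+\delta g\phi(Y_{it})\}/2$. By the probability integral transform,

$$
g_t'=g_t+\tfrac12\delta\phi(Y_{it})(g_t^2-1)
$$

is uniform on $[-1,1]$ and independent of $Y_{it}$. Put $g_t''=\mathbb E(g_t\mid g_t')$.

Given $g'$, dates are independent and $Y_{it}\sim p_0$. Since $p_\theta$ is affine in $\theta$, we also have $Y_{jt}\sim p_{v_{0t}+g_t''}$ for $j\ne i$. This is model (2.1) with $F=M_D(v_0+g'')$ and $\beta_i^0=\lambda_i^0=0$. The $g_t''$ are independent, identically distributed and centred, and $|g_t''-g_t'|\le1/12$. Their variance thus exceeds $1/5$, and the design conditions again hold with probability at least $0.9$.

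It remains to bound the correlations given $g'$. We have
$$\operatorname{Var}(g_t\mid g_t')\le\mathbb E\{(g_t-g_t')^2\mid g_t'\}\le\delta^2\tau.$$
Given $(g_t,Y_{it})$, the other units are independent, and their errors have conditional means $c_*(g_t-g_t'')$. All error variances are of exact order $1/\tau$. For distinct $j,k\ne i$, it follows that

$$
|\operatorname{Corr}(\varepsilon_{it},\varepsilon_{jt})|\le C\tau\delta,\qquad |\operatorname{Corr}(\varepsilon_{jt},\varepsilon_{kt})|\le C\tau^2\delta^2.
$$

With $\delta=\min\{1,(N\tau)^{-1}\}$, all row sums are bounded by an absolute constant.

The two mixtures give the same law to the data, and each puts mass at least $0.9$ on $\mathcal P'$. Their slopes differ by $c_*\delta$. For any estimator, some model in $\mathcal P'$ therefore produces an error of at least $c_*\delta/2$ with probability at least $0.4$. ∎

**Lemma D.1.** *Let Assumption 3.1 hold. Suppose that in each group, for every $T\times r$ matrix $G$ of rank $r$ with $D^\top G=0$,*

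$$
\frac1m\sum_j\|M_{(x_j,G)}F\lambda_j^0\|^2\ge c_1\|M_GF\|^2. \tag{D.1}
$$

*Then Assumption 3.4 holds with $c_0$ depending only on $c_1$ and $K$.*

*Proof.* Let $\epsilon^2$ be the left side of the inequality in Assumption 3.4. Replacing $\Theta$ by $M_D\Theta$ cannot increase $\epsilon$, so assume $D^\top\Theta=0$. Since $\|b\|_m\le2K$, we may also assume $\epsilon\le1$. Then $\|\Theta\|\le C\sqrt{mT}$.

Choose $G$ as in (D.1) whose span contains the columns of $\Theta$. Projecting column $j$ off $(x_j,G)$ gives
$$\epsilon^2\ge c_1\|M_GF\|^2/T\ge c\|P_G-P_F\|^2.$$
Hence $\|M_F\Theta\|\le C\epsilon\sqrt{mT}$. Assumption 3.1 now gives $c\|b\|_m\le\|M_F(x\cdot b)\|/\sqrt{mT}\le C\epsilon$. ∎
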